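# How Many Bidders Make a Past Auction Useful? Sharp Thresholds for Pricing with Historical Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller pricing a new dataset can consult the bids placed on earlier ones. Existing guarantees require those earlier auctions to be very large. We determine what a history of small auctions is worth. Valuation densities are drawn from an unknown $K$-dimensional exponential family with an unknown mixing law. The seller observes $T$ past auctions with $m$ bids each, and $n$ current bids. For $\beta$-smooth densities and $K\ge2$, the minimax regret has order

$$n^{-1}+(n+N_m)^{-2\beta/(2\beta+1)},\qquad N_m=\begin{cases}0,&m\le 2K-2,\\ \sqrt T,&m=2K-1,\\ T,&m\ge 2K.\end{cases}$$

The bounds match up to logarithms for $m\ne 2K-1$. At $m=2K-1$ they match up to an arbitrarily small power, under a condition excluding flat eigenfunctions. We also prove that the family is identified if and only if $m\ge 2K+1$. Optimal pricing therefore needs one bidder fewer than identification.

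## 1 Introduction

Data marketplaces sell many related products, each to a small audience. No single auction says much about demand, but a platform accumulates a long record of them. Can many small auctions substitute for a few large ones, and how small may they be?

Gao et al. (2025) showed that history can accelerate pricing. Their Maximum Auction-to-Posted Price (MAPP) mechanism collects truthful bids, estimates the valuation density, and posts a price. When log-densities vary along a few common directions, they obtain regret $O_p(n^{-1}\log^2 n)$ from $n$ current bids, compared with roughly $n^{-2/3}$ without history. Their method, built on Qiu et al. (2022), first estimates every past density separately. The guarantee therefore uses about $n$ past auctions with $n^{3/2}$ bidders each. Yet they identify thin markets as the setting of greatest interest.

This paper treats auctions of fixed size $m$, where no past density can be estimated consistently. The value of history turns out to have three phases. For Lipschitz densities and rank $K\ge2$, they are as follows.

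| Bidders per past auction | Minimax regret | Past auctions needed for regret near $1/n$ |
|---|---|---|
| $m\le 2K-2$ | $n^{-2/3}$ | no number suffices |
| $m=2K-1$ | $n^{-1}+(n+\sqrt T)^{-2/3}$ | about $n^{3}$ |
| $m\ge 2K$ | $n^{-1}+(n+T)^{-2/3}$ | about $n^{3/2}$ |

The thresholds have a geometric explanation. Two competing families define a curve in $\mathbb R^{2K+1}$, with $K$ coordinates for each sufficient statistic and one for the log-ratio of the base densities. The likelihood ratio of an auction depends on the sum of $m$ points of this curve. Such sums fill a set of positive volume once $m$ reaches the dimension of the curve, and equal likelihoods then force the families to agree. The current bids remove one dimension, which gives the threshold $2K$. With $2K-1$ bidders the sums may lie in a hypersurface. A local change in demand is then visible only when two bids from the same auction fall where the change occurs. This produces the square root.

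Section 2 specifies the model, and Section 3 gives the mechanism. Section 4 states the results. Section 5 discusses earlier work, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

### 2.1 Model Setup

Valuations lie in $I=[1,H]$, where $H>1$. A *model* is a triple $M=(\mu,\varphi,G)$, where $\varphi=(\varphi_1,\dots,\varphi_K)$ and $G$ is a probability measure on $\mathbb R^K$. Its *family* consists of the densities

$$f_\theta(x)=\exp\{\mu(x)+\theta\cdot\varphi(x)-B(\theta)\},\qquad\theta\in\mathbb R^K,$$

where $B(\theta)$ normalizes. The constants $K$, $H$, $\beta\ge1$ and $D$ are known. All three components of $M$ are unknown.

**Assumption 1 (Shared family).** The functions $\mu,\varphi_1,\dots,\varphi_K$ integrate to zero and have $\beta$-Hölder norm at most $D$, with $\beta=1$ meaning Lipschitz. The $\varphi_k$ are orthonormal in $L^2(I)$. The law $G$ is supported on $\{|\theta|\le D\}$, and its covariance has smallest eigenvalue at least $1/D$.

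This is the rank-$K$ version of the functional principal component model of Gao et al. (2025). The law $G$ may be discrete or continuous.

Parameters $\theta_0,\dots,\theta_T$ are drawn independently from $G$. Past auction $t$ yields $m$ independent valuations from $f_{\theta_t}$, and the current auction yields $n$ from $f_{\theta_0}$. We fix $m$ and take $n,T\ge2$. One past auction has joint density

$$q_M(x_1,\dots,x_m)=\int\prod_{i=1}^m f_\theta(x_i)\,G(d\theta).$$

### 2.2 Regret Measure

For a density $f$ with distribution function $F$, let

$$REV_f(p)=p\{1-F(p)\},\qquad \mathrm{Reg}_f(p)=\max_{I}REV_f-REV_f(p).$$

The regret of a pricing rule $\hat p$ is $\mathbb E\,\mathrm{Reg}_{f_{\theta_0}}(\hat p)$.

**Assumption 2 (Revenue curvature).** For $G$-almost every $\theta$, there is $p_\theta\in I$ such that $\mathrm{Reg}_{f_\theta}(p)\ge(p-p_\theta)^2/D$ on $I$.

Some condition of this kind is necessary for fast rates, since two nearly tied revenue peaks cost order $n^{-1/2}$. The next assumption is used only for the upper bound at $m=2K-1$.

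**Assumption 3 (No flat regions).** The function $\varphi$ belongs to a fixed compact set $\mathcal K\subset W^{1,1}(I;\mathbb R^K)$. Each member of $\mathcal K$ satisfies $b\cdot\varphi'\ne0$ almost everywhere, for every $b\neq0$.

Every analytic $\varphi$ satisfying Assumption 1 has the latter property. The seller need not know $\mathcal K$.

We write $\|\cdot\|$ for the supremum norm and put $\alpha=2\beta/(2\beta+1)$. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ involve positive constants depending on $K,m,H,\beta,D$. In the upper bound for $m=2K-1$, they may also depend on $\mathcal K$ and the exponent $a$ introduced there. Define

$$N_m=\begin{cases}T,&m\ge2K,\\ \sqrt T,&m=2K-1\ge3,\\ 0,&\text{otherwise,}\end{cases}\qquad\qquad \mathcal R_m=n^{-1}+(n+N_m)^{-\alpha}.$$

## 3 Mechanism Design for Thin Histories

### 3.1 Pricing Rule

*Step I: Estimate the joint law of past bids.* We use the sparse-grid construction of Smolyak (1963). Let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials of degree less than $\beta$ on $2^l$ equal subintervals of $I$, and put $\Pi_{-1}=0$. Let $\Delta_l(x,x')$ be the kernel of $\Delta_l=\Pi_l-\Pi_{l-1}$. With past bids $X_{ti}$ and $2^{l_0}\asymp T^{1/(2\beta+1)}$, set

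$$\tilde q(x)=\frac1T\sum_{t=1}^T\ \sum_{l_1+\dots+l_m\le l_0}\ \prod_{i=1}^m\Delta_{l_i}(x_i,X_{ti}).\tag{1}$$

For pricing, retain only $2K$ bids per auction if $m>2K$.

*Step II: Fit the history and the current market together.* Suppose $N_m>n$. Let $F_n$ be the empirical distribution function of the current bids. Put $\nu=1$ if $m\ge2K$, and $\nu=1/2$ if $m=2K-1$. Over models satisfying Assumption 1 and over $|\theta|\le D$, minimize

$$\|q_M-\tilde q\|^{\nu}+\|F_{M,\theta}-F_n\|\tag{2}$$

to within $n^{-1/2}$. Searching a countable dense subset makes this choice measurable. Let $\hat f$ be the fitted density.

If $N_m\le n$, ignore the history. In that case, obtain $\hat f$ by applying (1) to the current bids, viewed as $n$ groups of size one.

*Step III: Price.* Let $\hat p$ be the smallest maximizer of $p\{1-\int_1^p\hat f\}$ on $I$.

### 3.2 Incentive Guarantees

We embed this rule in MAPP. Split the current bidders into two halves, and price each half using the history and the other half's bids. Later buyers face the larger of the two prices. Each buyer takes part in one round.

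**Proposition 1.** *This mechanism is individually rational and incentive compatible.*

The argument is that of Gao et al. (2025), following Goldberg et al. (2006). Bidder $i$ cannot affect her price $p_i$, and the posted price is at least $p_i$. Her utility is thus at most $(v_i-p_i)^+$, which truthful bidding attains.

The regret of the posted price is at most the sum of the regrets of the two auction prices. Splitting therefore changes only constants, and we ignore it below.

## 4 Regret Analysis

### 4.1 Identification and Stability

We begin with two standard ingredients. The first is the regret–density connection of Gao et al. (2025), stated with explicit curvature.

**Proposition 2 (Regret and density error).** *Under Assumption 2, Step III gives $\mathrm{Reg}_{f_{\theta_0}}(\hat p)\le4H^2D\|\hat f-f_{\theta_0}\|^2$.*

**Proposition 3 (Joint density estimation).** *If $q$ is a mixture of products $f^{\otimes m}$ of densities with uniformly bounded $\beta$-Hölder norms, then $\mathbb E\|\tilde q-q\|^2\lesssim T^{-\alpha}\log^{2m+1}T$.*

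The main work is to pass from the joint law to an individual density. Recovering $G$ is a deconvolution problem, and the following result avoids it.

**Proposition 4 (Stability).** *Let $M=(\mu,\varphi,G)$ and $\bar M=(\bar\mu,\psi,\bar G)$ satisfy Assumption 1. Let $f$ and $\bar f$ belong to their respective families, with parameters of norm at most $D$. Suppose that*

$$\|q_M-q_{\bar M}\|\le\eta,\qquad\|F-\bar F\|\le\delta.$$

*(a) If $m\ge2K+1$, then $f$ is within $C\eta$ of the family of $\bar M$.*

*(b) If $m\ge2K$, then $\|f-\bar f\|\lesssim\delta+\eta$.*

*(c) If $m=2K-1\ge3$ and $\varphi$ satisfies Assumption 3, then $\|f-\bar f\|\lesssim(\delta+\sqrt\eta)^{1-a}$ for every $a\in(0,1/2]$.*

**Theorem 1 (Identification threshold).** *Under Assumption 1, if $m\ge2K+1$, then $q_M$ determines both the family and the law of the random density. Moreover, there is an estimated family $\{\hat f_{\theta'}\}$ with*

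$$\mathbb E\sup_{|\theta|\le D}\ \inf_{\theta'\in\mathbb R^K}\|f_\theta-\hat f_{\theta'}\|^2\lesssim T^{-\alpha}\log^{4K+3}T.$$

*If $m\le2K$ and $D$ is sufficiently large, two models with different families have the same $q_M$.*

The last assertion explains the joint fit in (2). With $2K$ bidders, a seller cannot first recover the family and then locate the new dataset within it. The current bids must help select the family.

### 4.2 Upper Bounds

**Theorem 2 (Regret of the pricing rule).** *Let Assumptions 1 and 2 hold.*

*(a) Unless $m=2K-1\ge3$ and $T>n^2$, the rule of Section 3.1 has regret at most*

$$C\{n^{-1}+(n+N_m)^{-\alpha}\log^{4K+1}(n+N_m)\}.$$

*(b) In the remaining case, under Assumption 3, its regret is at most $C\mathcal R_m^{1-a}$ for every $a\in(0,1/2]$.*

For $\beta=1$, regret $O(1/n)$ thus follows from $n^{3/2}\,\mathrm{polylog}(n)$ auctions with $2K$ bidders each. The design of Gao et al. (2025) uses order $n^{5/2}$ bids in total, in auctions much larger than the one being priced.

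The rule also tolerates a spectral tail when $m\ge2K$. Suppose each actual density is within $\xi$ of its model density and retains the smoothness and curvature bounds. The value of (2) at $(M,\theta_0)$ then acquires an additional $O(\xi)$, and the same proof adds $O(\xi^2)$ to the regret.

### 4.3 Lower Bounds

**Theorem 3 (Minimax lower bound).** *There are a constant $D_0$ and a set $\mathcal K$, independent of $n$ and $T$, such that the following holds for $D\ge D_0$. Every pricing rule has regret at least $c\mathcal R_m$ in some model satisfying Assumptions 1–3. When $N_m=0$, this remains true if $q_M$ is revealed to the seller.*

The bound applies to all pricing rules, whether or not they are truthful. Together, Theorems 2 and 3 determine the regret exponent for every fixed auction size.

## 5 Related Work

**Pricing with history.** Segal (2003) studied pricing from other buyers' bids under unknown demand. Transfer across markets has been analyzed for parametric demand and choice models (Bastani et al., 2022; Chen et al., 2026). The closest pricing result is that of Gao et al. (2025), whose model and mechanism we use.

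**Repeated density estimation.** Qiu et al. (2022) learn an exponential family from densely sampled groups. Steyer and Greven (2023) allow all groups to be sparse, using Gaussian scores and a specified finite basis. Theorem 1 gives nonparametric rates at bounded group size without specifying the law of the scores.

**Identification from groups.** A mixture of $k$ arbitrary distributions is identified from $2k-1$ observations per group, and this is sharp (Rabani et al., 2014; Vandermeulen and Scott, 2019). Our lower bounds start from this classical moment-matching construction, and the negative part of Theorem 1 is its case $k=K+1$. The positive part shows that the same count suffices for continuous mixtures over an unknown exponential family.

Hu and Schennach (2008) identify continuous latent variables from three measurements under completeness and normalization conditions. Sahani (2026) studies a likelihood identity of the same form as ours and proves identification from three views, each mapping openly into the natural parameter space. Here a view would need at least $K$ bids, so that approach needs at least $3K$ in total. It does not address rates. Haile and Kitamura (2019) survey related identification results for auctions.

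**Meta-learning.** Aliakbarpour et al. (2024) show that $k+2$ samples per task are necessary and sufficient to learn a $k$-dimensional linear representation for halfspaces. Our problem has separate thresholds for identification and decision making, as well as an intermediate phase.

## 6 Conclusion

In the worst case, $T$ past auctions contribute nothing to the pricing rate with at most $2K-2$ bidders each. For $K\ge2$, they count as $\sqrt T$ bids with $2K-1$ bidders and as $T$ bids with $2K$ bidders. One more bidder identifies the whole model.

Three questions remain. We have not removed Assumption 3 from the critical upper bound, nor the logarithmic and small-power losses. The fit (2) is nonconvex, and we do not give an efficient algorithm for it. Finally, we have not tracked the dependence of the constants on $K$.

## Appendix A. Proof of Proposition 4

### A.1 Preliminaries

Write

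$$g=\log f-\log\bar f,\qquad\Phi=\sum_{i=1}^m\varphi(x_i),\qquad\Psi=\sum_{i=1}^m\psi(x_i).$$

If $f=f_{\theta_0}$, then $q_M=e^{L(\Phi)}\prod_i f(x_i)$, where

$$L(s)=\log\int\exp\{(\theta-\theta_0)\cdot s-m(B(\theta)-B(\theta_0))\}\,G(d\theta).$$

Define $\bar L$ likewise. On bounded sets, every derivative of $L$ and $\bar L$ is uniformly bounded. Their Hessians are uniformly positive definite there, being covariances under bounded tilts of $G$ and $\bar G$. All densities are bounded above and away from zero. Hence $\|f-\bar f\|\asymp\|g\|$, and

$$\Big|\sum_i g(x_i)+L(\Phi)-\bar L(\Psi)\Big|\lesssim\eta\quad\text{on }I^m.\tag{3}$$

Since $g$ is continuous, integrating $f-\bar f$ over an interval $J$ gives

$$|g|\ge\|g\|/2\text{ on }J\quad\Longrightarrow\quad|J|\,\|g\|\lesssim\delta.\tag{4}$$

We use the following consequence of the Remez inequality (Brudnyi and Ganzburg, 1973).

**(R)** *Fix a degree, a ball in $\mathbb R^d$, and $c>0$. The coefficients of a polynomial of that degree are bounded by a constant times its supremum on any subset of the ball of measure at least $c$.*

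For continuous $z:I\to\mathbb R^d$, let $S_m(z)=\{\sum_{i\le m}z(x_i):x_i\in I\}$. The *width* of $z$ is the minimum, over unit vectors $b$, of the oscillation of $b\cdot z$.

Let $h^\perp$ denote the residual of a function $h$ after $L^2$ projection onto the span of $\varphi$. This projection is bounded in the supremum norm. Consequently, if $z_1$ has mean zero, is orthogonal to $\varphi$, and satisfies $\|b\cdot z_1\|\gtrsim|b|$ for all $b$, then $(\varphi,z_1)$ has width at least $c$.

Sums of nondegenerate continua are known to have nonempty interior (Banakh et al., 2019). We need the following quantitative statements.

**Lemma 1.** *(i) The Minkowski sum of $d$ continuous paths in $\mathbb R^d$, with endpoint differences $v_1,\dots,v_d$, has measure at least $|\det(v_1,\dots,v_d)|$.*

*(ii) If $z$ has width at least $c$ and $m\ge d$, then $|S_m(z)|\ge c^d$.*

*(iii) Under Assumption 1, $S_K(\varphi)$ contains a ball of radius at least $c$.*

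*Proof.* (i) Assume the determinant is nonzero. Extend the paths $\gamma_i:[0,1]\to\mathbb R^d$ by $\gamma_i(t+1)=\gamma_i(t)+v_i$. The map $t\mapsto\sum_i\gamma_i(t_i)$ differs from an invertible linear map by a bounded continuous function. It is therefore onto, by Brouwer's theorem. Thus the translates of the Minkowski sum by the lattice generated by the $v_i$ cover $\mathbb R^d$, which gives the bound.

(ii) Choose $d$ chords successively, each at distance at least $c$ from the span of its predecessors. Apply (i), keeping the remaining points fixed.

(iii) Otherwise, there are admissible $\varphi^{(j)}$ for which the inradius tends to zero. Along a subsequence they converge uniformly to an orthonormal, mean-zero Lipschitz function $\varphi$. There are interior differentiability points $y_i$ such that $Y=(\varphi'(y_1),\dots,\varphi'(y_K))$ is invertible. Put

$$e_j(t)=\sum_i\varphi^{(j)}(y_i+t_i)-\sum_i\varphi(y_i)-Yt.$$

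For a small fixed $h$ and all large $j$, we have $|Y^{-1}e_j(t)|\le h/2$ on $|t|\le h$. Whenever $|Y^{-1}s|\le h/2$, the map $t\mapsto Y^{-1}(s-e_j(t))$ has a fixed point in this ball. Then $s+\sum_i\varphi(y_i)\in S_K(\varphi^{(j)})$, a contradiction. ∎

**Lemma 2 (Rigidity).** *Let $\psi:I\to\mathbb R^K$ and $g_0:I\to\mathbb R$ be continuous, mean zero and bounded by $C$. Suppose the Gram matrix of $\psi$ has eigenvalues at least $1/2$, and the components of $(\varphi,\psi,g_0)$ span a space of dimension at most $m$. If $\sum_i g_0(x_i)+L(\Phi)-\bar L(\Psi)$ is within $\xi$ of a constant on $I^m$, then*

$$\|\psi^\perp\|+\|g_0^\perp\|\lesssim\xi.$$

*Proof.* We may assume that $\xi$ is small and that the residuals do not all vanish. Take an Auerbach basis $z_1$ of their span, so that $\|z_1\|\lesssim1$ and $\|b\cdot z_1\|\gtrsim|b|$. With bounded coefficients, write

$$\psi=A\varphi+Uz_1,\qquad g_0=b_0\cdot\varphi+b_1\cdot z_1.$$

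By Lemma 1, the bounded set $S_m(\varphi,z_1)$ has measure at least $c$. By Fubini's theorem, there is a bounded set $\Sigma\subset\mathbb R^K$ of measure at least $c$ over which each fiber has measure at least $c$. On the fiber over $s$, the function

$$\Xi_s(Z)=\bar L(As+UZ)-b_1\cdot Z$$

varies by at most $2\xi$.

Along a leading right singular vector of $U$, the second derivative of $\Xi_s$ is at least $c|U|^2$. If $U\ne0$, each line in that direction therefore meets the fiber in measure $O(\sqrt\xi/|U|)$. Hence $|U|^2\lesssim\xi$. The Gram matrix of $\psi$ equals $AA^\top+O(|U|^2)$, so $A^{-1}$ is bounded.

Taylor's formula now gives

$$\Xi_s(Z)=\Xi_s(0)+\{U^\top\nabla\bar L(As)-b_1\}\cdot Z+O(\xi).$$

By (R), $|U^\top\nabla\bar L(As)-b_1|\lesssim\xi$ on $\Sigma$. The map $s\mapsto\nabla\bar L(As)$ is injective, with Jacobian determinant bounded away from zero. Its image of $\Sigma$ is thus bounded and has measure at least $c$. A second application of (R) gives $|U|+|b_1|\lesssim\xi$. ∎

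From now on, write

$$\psi=A\varphi+u,\qquad u=\psi^\perp,\qquad\ell(s)=L(s)-\bar L(As),\qquad\varepsilon_1=\|u\|+\|g\|.$$

By (3),

$$|\ell|\lesssim\eta+\varepsilon_1\quad\text{on }S_m(\varphi).\tag{5}$$

**Lemma 3 (Regularity of the discrepancy).** *If $m\ge K+1$, then*

$$|g(x')-g(x)|+|u(x')-u(x)|\lesssim\eta+\varepsilon_1|x'-x|.$$

*Proof.* Both functions are uniformly Lipschitz, so we may assume $\varepsilon_1$ is small. Then $A^{-1}$ is bounded. Denote the two differences by $\Delta g$ and $\Delta u$, and put $d=|\Delta g|+|\Delta u|$.

The function $\Theta(s,V)=\bar L(As+V)-\bar L(As)$ satisfies

$$\partial_s\Theta=O(|V|),\qquad\partial_V\Theta=\nabla\bar L(As)+O(|V|).$$

By Lemma 1, $S_{m-1}(\varphi)$ contains a ball $\mathcal B$ of radius $c$. For $s\in\mathcal B$, choose $x_2,\dots,x_m$ with $\sum_{i\ge2}\varphi(x_i)=s$. Subtracting (3) at $x_1=x$ from (3) at $x_1=x'$ gives

$$\begin{aligned}Y(s)&:=\Delta g-\nabla\bar L\big(A(\varphi(x)+s)\big)\cdot\Delta u\\&=\ell(\varphi(x)+s)-\ell(\varphi(x')+s)+O(\eta+\varepsilon_1|x'-x|+\varepsilon_1d).\end{aligned}$$

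Let $\chi$ be a $[0,1]$-valued Lipschitz cutoff supported in $\mathcal B$ and equal to one on the concentric half-ball. Multiply the display by $\chi Y$ and integrate.

The left side is at least $cd^2$. To see this, change variables to $\nabla\bar L(A(\varphi(x)+s))$, in which $Y$ is affine. Then apply (R) on the half of the image of the half-ball where $|Y|$ is smallest.

The terms involving $\ell$ equal

$$\int\ell(s)\{(\chi Y)(s-\varphi(x))-(\chi Y)(s-\varphi(x'))\}\,ds.$$

This integrand vanishes outside $S_m(\varphi)$, and $\chi Y$ has Lipschitz constant $O(d)$. By (5), the integral is $O((\eta+\varepsilon_1)d|x'-x|)$. Thus $d\lesssim\eta+\varepsilon_1|x'-x|+\varepsilon_1d$, and the last term can be absorbed. ∎

### A.2 Parts (a) and (b)

For (a), we may assume $\eta$ is small. Apply Lemma 2 with $g_0$ equal to the centered version of $g$. It gives

$$\varphi=A^{-1}\psi+O(\eta),\qquad g=\text{constant}+b_0\cdot\varphi+O(\eta).$$

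Up to normalization, $\log f$ is therefore within $O(\eta)$ of $\log\bar f$ plus a linear combination of $\psi$. This proves (a).

For (b), apply Lemma 2 with $g_0=0$ and $\xi=O(\eta+\|g\|)$. This gives

$$\|u\|\lesssim\eta+\|g\|.\tag{6}$$

By Lemma 3, $|g(x')-g(x)|\lesssim\eta+\|g\|\,|x'-x|$. Either $\|g\|\lesssim\eta$, or $|g|\ge\|g\|/2$ on an interval of length $c$. In the second case, (4) gives $\|g\|\lesssim\delta$. This proves (b). The argument after (6) uses only $m\ge K+1$.

### A.3 Part (c)

Put $\rho=\delta+\sqrt\eta$, and then enlarge $\eta$ to $\rho^2$. We may assume that $\rho$ is positive and small, and that $\|g\|\ge\rho$. We show that, near its peak, $g$ is close to a polynomial of bounded degree in a single coordinate.

**Step 1: Rescaling.** Let $\varepsilon=\|u\|$. Let $\tau=\min_{|b|=1}\|b\cdot u\|$, attained at $b$. The components of $\varphi$ and $\psi-b(b\cdot u)$ span at most $2K-1$ dimensions. If $\tau$ is small, Lemma 2 applies to them with $g_0=0$ and $\xi=O(\|g\|+\tau)$. Therefore

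$$\varepsilon\le C_1(\|g\|+\tau)$$

for some $C_1\ge1$. If $\tau$ is not small, this bound is immediate.

If $\varepsilon\le2C_1\|g\|$, then (6) holds, and we are done because $m\ge K+1$. We may thus assume $\tau\gtrsim\varepsilon\ge\|g\|\ge\rho$. Define

$$z=(\varphi,u/\varepsilon),\qquad\eta_1=\eta/\varepsilon,\qquad\Gamma(s,V)=\frac{L(s)-\bar L(As+\varepsilon V)}{\varepsilon}.$$

The curve $z:I\to\mathbb R^{2K}$ is bounded and has width at least $c$. Also, $\rho^2\lesssim\eta_1\le\rho$. Lemma 3 and (3) give

$$|z(x')-z(x)|\lesssim\eta_1+|x'-x|,\tag{7}$$

$$\Big|\Gamma\Big(\sum_i z(x_i)\Big)+\frac1\varepsilon\sum_i g(x_i)\Big|\lesssim\eta_1.\tag{8}$$

The map $(s,V)\mapsto(s,As+\varepsilon V)$ has determinant $\varepsilon^K$. Its square cancels the factor $\varepsilon^{-2K}$ in the Hessian determinant, so

$$|\det\nabla^2\Gamma|=\det\nabla^2L\cdot\det\nabla^2\bar L\gtrsim1.\tag{9}$$

Define three scales by

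$$\kappa=\rho^{a/2},\qquad\sigma^{8K+3}=\kappa,\qquad\vartheta=\kappa\sigma^{-3}=\sigma^{8K}.$$

Then $\eta_1\le\kappa^4$ and $\kappa\le\vartheta$.

**Step 2: Placing the other bids.** Fix $x_0\in I$ and a two-dimensional subspace $W\subset\mathbb R^{2K}$. For points $y_3,\dots,y_m$, put

$$\gamma_i=\frac{z(y_i+\kappa)-z(y_i)}\kappa,\qquad Z_0=2z(x_0)+\sum_{i=3}^m z(y_i).$$

By (7), $|\gamma_i|\lesssim1$. We claim that the $y_i$ can be chosen so that both of the following hold.

- **(A)** Each $\gamma_i$ is at distance at least $c$ from $W+\operatorname{span}(\gamma_3,\dots,\gamma_{i-1})$.
- **(B)** For each $j$, $|\nabla^j\Gamma|\le C_j\sigma^{-j}$ on the ball of radius $\sigma$ about $Z_0$.

For (A), note that $\gamma(y)=\{z(y+\kappa)-z(y)\}/\kappa$ is the derivative of the moving average of $z$. By (7), this average has width at least $c$. Hence $\int|b\cdot\gamma|\ge c$ for every unit vector $b$. Since $\gamma$ is bounded, $|b\cdot\gamma|\ge c$ on a set of measure at least $c$. Successively taking $b$ orthogonal to the preceding span shows that (A) holds on a set of tuples of measure at least some constant $c_1>0$.

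For (B), Assumption 3 implies

$$\sup_{\varphi\in\mathcal K,\ |b|=1}\big|\{y:|b\cdot(\varphi(y+\sigma)-\varphi(y))|\le c_2\sigma\}\big|\longrightarrow0\quad\text{as }(c_2,\sigma)\to0.\tag{10}$$

Indeed, along any sequence we may assume that $b$ converges and that $\varphi$ converges in $W^{1,1}$. The difference quotients then converge in $L^1$ to a function that is nonzero almost everywhere.

Move from $x_0$, in a suitable direction, until $\varphi$ first reaches distance $\sigma$ from $\varphi(x_0)$. Consider this arc of $\varphi$ together with the arcs over $[y_i,y_i+\sigma]$ for $3\le i\le K+1$. These indices exist because $K+1\le m$. By (10), for a small constant $c_2$, their $K$ chords have determinant at least $c_2^{K-1}\sigma^K$ in absolute value, outside a set of tuples of measure $c_1/2$. Choose a tuple with this property and (A).

Let $s_0$ be the first $K$ coordinates of $Z_0$. By Lemma 1(i), $S_m(\varphi)$ contains a set of measure at least $c\sigma^K$ within distance $C\sigma$ of $s_0$. On that set $|\ell|\lesssim\varepsilon$, by (5).

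Fix $k$, depending only on $a$ and $K$, such that $\sigma^{k+1}\le\rho\le\varepsilon$. The degree-$k$ Taylor polynomial of $\ell$ at $s_0$ has error $O(\varepsilon)$ on this set. Rescaling and applying (R) gives $|\nabla^j\ell(s_0)|\lesssim\varepsilon\sigma^{-j}$ for $j\le k$. For $j>k$, the same bound holds on all bounded sets, since $\varepsilon\sigma^{-j}\ge1$. Taylor's formula extends the bounds to the ball of radius $\sigma$. Finally,

$$\Gamma(s,V)=\ell(s)/\varepsilon-\int_0^1\nabla\bar L(As+t\varepsilon V)\cdot V\,dt,$$

and the integral has bounded derivatives. This proves (B).

**Step 3: Polynomial approximation of the curve.** Now let $x_0$ maximize $|g|$. Move from $x_0$, in a suitable direction, to the first point $x_*$ with $|z(x_*)-z(x_0)|=\kappa$. Let $J$ be the interval traversed, and define on $J$

$$\zeta(x)=z(x)-z(x_0),\qquad e=\zeta(x_*)/\kappa,\qquad t(x)=e\cdot\zeta(x)/\kappa.$$

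Then $|J|\gtrsim\kappa$ and $[0,1]\subset t(J)\subset[-1,1]$.

Let $E_k$ be the uniform distance on $J$ from $\zeta$ to vector polynomials in $t(x)$ of degree at most $k$. Fix $j_0$, depending only on $a$ and $K$, with $(\kappa/\sigma)^{j_0}\le\rho^2$. We claim that, for $k\ge1$,

$$E_{j_0k}\lesssim\vartheta^{1/4}E_k+\sqrt{\eta_1}/\kappa.\tag{11}$$

Write $\zeta=\pi(t)+R$, with $\deg\pi\le k$ and $\|R\|=E_k\le\kappa$. Apply the Hahn–Banach theorem to the worst-approximated coordinate of $\zeta$. It gives a signed measure $\lambda$ on $J$, of total variation at most one, that annihilates polynomials in $t$ of degree at most $j_0k$ and satisfies

$$w:=\int\zeta\,d\lambda=\int R\,d\lambda,\qquad|w|\ge E_{j_0k}/\sqrt{2K}.$$

In particular, $e\cdot w=0$. Suppose, for a contradiction, that

$$|w|>\vartheta^{1/4}E_k+\sqrt{\eta_1}/\kappa.\tag{12}$$

Apply Step 2 with $W=\operatorname{span}(e,w)$, and put $Q=\nabla^2\Gamma(Z_0)$. Property (B) has two consequences within distance $C\kappa$ of $Z_0$. First, $\nabla^2\Gamma=Q+O(\vartheta)$. Second, Taylor expansion to degree $j_0$ gives

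$$\int\Gamma\big(Z_0+v+\pi(t(x))\big)\,\lambda(dx)=O(\eta_1)\qquad\text{for every fixed }|v|\lesssim\kappa.\tag{13}$$

We now integrate (8) against products of two measures of total mass zero, placed in different coordinates. The other coordinates stay at their values in $(x_0,x_0,y_3,\dots,y_m)$. This operation removes $\sum_i g(x_i)$. Below, $\gamma$ is any of $e,\gamma_3,\dots,\gamma_m$. The displacement $\kappa\gamma$ comes from moving the second bid from $x_0$ to $x_*$, or bid $i$ from $y_i$ to $y_i+\kappa$.

*Two differences.* Move the first bid from $x_0$ to $x_*$, and take the difference corresponding to $\gamma$. This gives

$$|Q(e,\gamma)|\lesssim\vartheta+\eta_1/\kappa^2.\tag{14}$$

*One difference and $\lambda$.* Put $P(v)=\Gamma(Z_0+v+\kappa\gamma)-\Gamma(Z_0+v)$. By (8) and (13), both $\int P(\zeta)\,d\lambda$ and $\int P(\pi(t))\,d\lambda$ are $O(\eta_1)$. Since $\nabla P=\kappa Q\gamma+O(\kappa\vartheta)$, subtraction gives

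$$|Q(w,\gamma)|\lesssim\vartheta E_k+\eta_1/\kappa.\tag{15}$$

*Two copies of $\lambda$.* Let subscripts denote evaluation at the first and second bids. Then

$$\begin{aligned}\Gamma(Z_0+\zeta_1+\zeta_2)={}&\Gamma(Z_0+\pi_1+\zeta_2)+\Gamma(Z_0+\zeta_1+\pi_2)\\&-\Gamma(Z_0+\pi_1+\pi_2)+Q(R_1,R_2)+O(\vartheta E_k^2).\end{aligned}$$

By (8) and (13), all four terms involving $\Gamma$ have integral $O(\eta_1)$ against $\lambda\otimes\lambda$. Hence

$$|Q(w,w)|\lesssim\vartheta E_k^2+\eta_1.\tag{16}$$

By (A), the vectors $e,w/|w|,\gamma_3,\dots,\gamma_m$ form a uniformly well-conditioned basis of a hyperplane $X\subset\mathbb R^{2K}$. Equations (12) and (14)–(16) therefore show that $|Q(v,v')|\lesssim\vartheta^{1/2}$ for all unit vectors $v\in W$ and $v'\in X$.

Since $W$ has dimension two, it contains a unit vector $v$ that is $Q$-orthogonal to the normal of $X$. For this vector,

$$|Qv|\lesssim\vartheta^{1/2}=\sigma^{4K}.$$

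But (9) and $|Q|\lesssim\sigma^{-2}$ imply that the smallest singular value of $Q$ is at least $c\sigma^{4K-2}$. This is a contradiction for small $\rho$, and (11) follows.

**Step 4: Conclusion.** Since $\vartheta$ is a fixed positive power of $\rho$, a bounded number of iterations of (11) gives $E_k\lesssim\sqrt{\eta_1}/\kappa$ for some $k$ depending only on $a$ and $K$.

Take any configuration from Step 2 at $x_0$. By (8),

$$g(x)-g(x_0)=-\varepsilon\{\Gamma(Z_0+\zeta(x))-\Gamma(Z_0)\}+O(\eta),\qquad x\in J.$$

Replace $\zeta$ by its polynomial approximation and $\Gamma$ by its Taylor polynomial of degree $j_0$. This produces a scalar polynomial $P$ of bounded degree with

$$|g-P(t)|\lesssim\frac{\varepsilon\sqrt{\eta_1}}{\sigma\kappa}+\eta\lesssim\rho\kappa^{-2}\quad\text{on }J.$$

Suppose $\|g\|$ exceeds a sufficiently large multiple of $\rho\kappa^{-2}$. Then $|P|\le2\|g\|$ on $[0,1]$, so $|P'|\lesssim\|g\|$ on $[-1,1]$. By (7), $|t(x)|\lesssim(\eta_1+|x-x_0|)/\kappa$. Hence $|g|\ge\|g\|/2$ on an interval of length $c\kappa$, and (4) gives $\|g\|\lesssim\rho/\kappa$.

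In either case, $\|g\|\lesssim\rho\kappa^{-2}=\rho^{1-a}$. ∎

## Appendix B. Proofs of the Upper Bounds

**Proof of Proposition 2.** Put $e=\|\hat f-f_{\theta_0}\|$. The difference between the true and fitted revenue curves is $2He$-Lipschitz. Since $\hat p$ maximizes the fitted curve,

$$\mathrm{Reg}(\hat p)\le2He\,|\hat p-p_{\theta_0}|\le2He\sqrt{D\,\mathrm{Reg}(\hat p)}.$$

Rearranging proves the claim. ∎

**Proof of Proposition 3.** Each component satisfies $f=\sum_l\Delta_lf$ with $\|\Delta_lf\|\lesssim2^{-\beta l}$. Multiplying these expansions and averaging over $f$ bounds the bias by

$$C\sum_{l_1+\dots+l_m>l_0}2^{-\beta(l_1+\dots+l_m)}\lesssim2^{-\beta l_0}\log^{m-1}T.$$

Fix a multi-index in (1). At each $x$, its summands have magnitude and variance $O(2^{l_0})$. As functions of $x$, they are polynomials of bounded degree on each of at most $2^{l_0}$ boxes. The supremum of their centered average is therefore controlled by $O(2^{l_0})$ point values.

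Bernstein's inequality and a union bound show that this supremum has second moment $O(2^{l_0}\log T/T)$. There are $O(\log^mT)$ multi-indices, so Minkowski's inequality finishes the proof. ∎

**Proof of Theorem 2.** If $N_m\le n$, apply Proposition 3 with groups of size one, conditionally on $\theta_0$. Proposition 2 gives regret $O(n^{-\alpha}\log^3n)$.

Otherwise, let $\eta$ and $\delta$ be the distances between the true and fitted joint densities and distribution functions, respectively. By (2),

$$\eta^\nu+\delta\le2\|\tilde q-q_M\|^\nu+2\|F_n-F_{\theta_0}\|+n^{-1/2}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|F_n-F_{\theta_0}\|^2\lesssim1/n$. For $m\ge2K$, Propositions 2, 3 and 4(b) now prove (a).

For $m=2K-1$, Proposition 4(c) and Jensen's inequality bound the regret by

$$C\big(n^{-1}+T^{-\alpha/2}\log^{2K}T\big)^{1-a}.$$

Using $a/2$ in place of $a$ absorbs the logarithm and proves (b). ∎

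**Proof of Theorem 1, positive part.** If $q_M=q_{\bar M}$, the proof of Proposition 4(a) with $\eta=0$ shows that the families coincide. Parametrize them identically and take $\bar f=f$. Then $L=\bar L$ on $S_m(\varphi)$, which has positive measure. By analyticity and uniqueness of Laplace transforms, $G=\bar G$.

For estimation, retain $2K+1$ bids per auction and minimize $\|q_M-\tilde q\|$ to within $1/T$. Propositions 3 and 4(a) give the stated bound. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Common ingredients

**Base densities.** Take $f_*(x)\propto e^{\lambda x}$, with $\lambda\ge0$ large enough that $f_*(1)<1$. Its revenue satisfies

$$REV'(1)>0,\qquad REV'(H)<0,\qquad REV''=-2f_*-pf_*'<0.$$

Throughout a small $C^1$ neighborhood $\mathcal U$ of $f_*$, we therefore have $-C\le REV''\le-c$, and optimal prices stay away from the endpoints. Densities in $\mathcal U$ satisfy Assumption 2 for large $D$.

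Let $\omega$ be an increasing affine function with $\int\omega f_*=0$, and put

$$f_j=f_*(1+j\omega),\qquad 1\le j\le2K+2.$$

Choose its slope so small that each $f_j$, and the normalization of each $f_jf_1/f_2$, lies in the interior of $\mathcal U$. The functions $\log(1+j\omega)$ are linearly independent modulo constants, because their derivatives have distinct poles.

The tensor $f_j^{\otimes m}$ is a polynomial of degree $m$ in $j$. For $m<d\le 2K+1$, its $d$-th finite difference vanishes. With $w_j=2^{1-d}\binom d{j-1}$ for $1\le j\le d+1$, this says

$$\sum_{j\text{ odd}}w_jf_j^{\otimes m}=\sum_{j\text{ even}}w_jf_j^{\otimes m}.\tag{17}$$

The weights on each side sum to one.

Taking $d=2K+1$ gives two mixtures with $K+1$ components each. They generate different $K$-dimensional exponential families and agree for every $m\le2K$. This proves the negative part of Theorem 1.

**A perturbation that moves the price.** Let $p_1$ be the optimal price for $f_1$. For small constants $c_*,h_0$ and $0<h\le h_0$, put

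$$r=c_*h^\beta,\qquad b_h(x)=r\{e^{-(x-p_1)^2/h^2}-c_h\},\qquad v=r^2h.$$

Here $c_h=O(h)$ is chosen so that $\int f_1b_h=0$. The $C^1$ and $\beta$-Hölder norms of $b_h$ are $O(c_*)$. Moreover, $\|b_h\|_{L^2}^2\lesssim v$ and $r^2\asymp v^\alpha$.

For $0\le t\le2$, let $p(t)$ be the optimal price for $f_1(1+tb_h)$. Its revenue derivative is $REV'_{f_1}+t\Omega$, where

$$\Omega(p)=\int_p^Hf_1b_h-pf_1(p)b_h(p).$$

Since $|\Omega|\lesssim r$, we have $|p(t)-p_1|\lesssim r$, which is at most $h/2$ for small $c_*$. At such prices, $b_h\ge r/2$, while the integral is $O(rh)$. Hence $\Omega(p(t))\le-cr$. The bound on $|REV''|$ gives

$$|p(t)-p(t')|\gtrsim|t-t'|\,r.\tag{18}$$

**Admissibility.** Each model below has finitely many components, all in $\mathcal U$, with masses bounded below. Their centered logarithms lie in an affine space of dimension at most $K$ for every $h$. They span exactly $K$ dimensions at $h=0$, where we set $b_0=0$. Gram–Schmidt orthogonalization and continuity therefore give Assumption 1 uniformly for small $h_0$ and large $D$.

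The resulting functions $\varphi$ are analytic and depend continuously on $h\in[0,h_0]$ in $W^{1,1}$. Together they form a set $\mathcal K$ satisfying Assumption 3.

**Two-point bound.** Suppose two models, possibly equal, give mass at least $c$ to densities $f$ and $\bar f$, respectively. Suppose that their optimal prices differ by $\Delta$ and that

$$T\|q_M-q_{\bar M}\|_{L^2}^2+n\|f-\bar f\|_{L^2}^2\lesssim1.\tag{19}$$

Condition on the current density being $f$ or $\bar f$. The resulting data laws have bounded Kullback–Leibler divergence, so the integral of the minimum of their densities is at least $c$ (Tsybakov, 2009, Chapter 2). At every price, the two regrets sum to at least $c\Delta^2$. Every rule therefore has regret at least $c\Delta^2$ in one of the models.

### C.2 Proof of Theorem 3

**The term $1/n$, for every $m$.** The function $\xi=\log(f_2/f_1)$ is strictly increasing. Let $f^t\propto f_1e^{t\xi}$, and take the uniform law on $f_1,\dots,f_{K+1},f^t$. Using $p_1f_1(p_1)=1-F_1(p_1)$, we obtain

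$$\frac{d}{dt}REV'_{f^t}(p_1)\Big|_{t=0}=\int_{p_1}^H\{\xi(x)-\xi(p_1)\}f_1(x)\,dx>0.$$

For $t=c/\sqrt n$, the optimal prices of $f_1$ and $f^t$ differ by at least a constant times $n^{-1/2}$. Condition (19) holds with $M=\bar M$, giving regret at least $c/n$.

**The term $(n+T)^{-\alpha}$, for every $m$.** Take the uniform law on $f_1,\dots,f_{K+1}$. Form a second model by replacing $f_1$ with $f_1(1+b_h)$. Both squared distances in (19) are $O(v)$. Choosing $v=c/(n+T)$ and using (18) gives regret at least $c(n+T)^{-\alpha}$.

**The case $m=2K-1$.** Use (17) with $d=2K$. Average each side, with equal weights, with a point mass at $f_1$. Both mixtures now have $K+1$ components. Their masses at $f_1$ are

$$a_1=(1+w_1)/2,\qquad a_2=1/2.$$

In mixture $i$, replace $f_1$ by $f_1(1+b_h/a_i)$. The terms linear in $b_h$ cancel, so the joint densities differ by

$$f_1^{\otimes m}\sum_{S\subset\{1,\dots,m\},\ |S|\ge2}\big(a_1^{1-|S|}-a_2^{1-|S|}\big)\prod_{i\in S}b_h(x_i).$$

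This has squared $L^2$ norm $O(v^2)$. The two perturbed components are at squared distance $O(v)$, and their optimal prices differ by at least $cr$, by (18).

Taking $v=c/(n+\sqrt T)$ gives regret at least $c(n+\sqrt T)^{-\alpha}$. If $K=m=1$, the displayed difference vanishes, and $v=c/n$ gives $cn^{-\alpha}$.

**The case $m\le2K-2$.** Use (17) with $d=2K-1$, so that each side has $K$ components. Define

$$\chi=\log(f_1/f_2)+\log(1+b_h),\qquad Z_j=\int f_je^\chi,\qquad f_j^+=f_je^\chi/Z_j.$$

Multiplying (17) by $\exp\{\sum_i\chi(x_i)\}$ gives

$$\sum_{j\text{ odd}}w_jZ_j^m(f_j^+)^{\otimes m}=\sum_{j\text{ even}}w_jZ_j^m(f_j^+)^{\otimes m}.$$

Let $Z$ be the common total mass. For each parity, form a model assigning mass $w_j/2$ to $f_j$ and mass $w_jZ_j^m/(2Z)$ to $f_j^+$. The two models have exactly the same joint density.

Each model has rank $K$. Its untilted components supply $K-1$ directions. The function $\chi$ supplies one more, because at $h=0$ it involves a logarithm of the opposite parity.

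The odd model contains $f_1$, and the even model contains $f_2^+=f_1(1+b_h)$. Taking $v=c/n$ in (18) and (19) gives regret at least $cn^{-\alpha}$. This holds for every $T$, and also when the common joint density is revealed. ∎
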